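# Regret Analysis for Linear Base Learners in Multi-Label Classification: The Price of Replacing One-vs-One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-label classification, the label power-set method is often run with a one-vs-one decomposition into linear classifiers. The resulting model is known to be non-linear, which complicates its comparison with other methods. In this paper, we ask how far from linear it is. We consider problems with $m$ labels on which all pairwise classifiers are perfect, and study classifiers that predict by maximizing linear scores. With one score per label combination, as in softmax regression, the worst-case regret for the subset 0/1 loss is exactly $1-(m+1)/2^m$. Each auxiliary label lowers it by exactly $2^{-m}$, so that $2^m-m-1$ of them are needed to remove it. For the Hamming loss, we determine the regret up to $m/2^m$ for every number of scores. Binary relevance needs about $2^{m/2}$ scores per label before it is sure to beat a coin, and exactly $(2^{m-1}+1)\,2^{2^{m-1}-1}$ before it is sure to match one-vs-one.

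## 1 Introduction

Binary relevance (BR) and the label power-set classifier (LP) are the standard baselines of *multi-label classification* (MLC) [1]. The former predicts every label separately, while the latter treats every label combination as a class. When both are equipped with a linear base learner and LP wins, it is tempting to attribute the gain to label dependence.

Dembczyński, Waegeman, Cheng and Hüllermeier [2] warned against this conclusion. They gave a noise-free problem with two labels, one linear and one an exclusive disjunction, on which linear BR fails and LP succeeds. They pointed out that LP, implemented by a one-vs-one decomposition, is not really a linear model. Their regret analysis assumes an unconstrained hypothesis space and therefore does not measure this effect. How large can it be, and how many linear pieces must a competitor be given to compensate for it?

We answer this question for the two loss functions studied in [2]. Our main tool says that, in the worst case, a classifier with $N$ linear scores is exactly as good as a decision tree with $N$ leaves that only consults the pairwise classifiers. The regret thereby becomes the value of a finite game on tournaments. We solve this game completely for the subset 0/1 loss, and up to an exponentially small term for the Hamming loss.

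As for earlier work, it is a textbook fact that pairwise separable classes need not be separable with one linear score per class [3]. The closest study is that of Daniely, Sabato and Shalev-Shwartz [4]. They show that trees of linear classifiers are essentially contained in the score model, which in turn is strictly contained in the one-vs-one model. We reuse the idea behind the first inclusion and determine the worst-case cost of the second. Several scores per class are used in [5], and synthetic labels as a source of non-linearity in [6]. Size lower bounds of a related kind are known for binary space partitions [7] and for nearest-neighbor representations of Boolean functions [8]. Wu and Zhu [9] compare the two losses through generalization bounds, whereas our subject is the approximation error.

Section 2 fixes the setting, and Section 3 contains the main results. Section 4 analyzes two artificial problems with few features. Section 5 concludes.

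## 2 Multi-Label Classification with Linear Base Learners

In this section, we describe the problems, the classifiers and the notion of regret to be studied.

### 2.1 Problem Statement

Instances lie in $\mathbb R^d$ and label vectors in $\mathcal Y=\{-1,+1\}^m$. We call the $K=2^m$ elements of $\mathcal Y$ *classes*. A distribution of $(\mathbf X,\mathbf Y)$ is *pairwise separable* if there are affine functions $g_{\mathbf{uv}}=-g_{\mathbf{vu}}$, indexed by pairs of distinct classes, such that almost surely
$$g_{\mathbf{Yv}}(\mathbf X)>0\qquad\text{for all }\mathbf v\ne\mathbf Y .$$

The sign of $g_{\mathbf{uv}}(\mathbf x)$ decides the *duel* between $\mathbf u$ and $\mathbf v$. Ties go to the class that comes first in a fixed order. The outcomes of all duels form a *tournament* $\sigma\in\{-1,+1\}^{\binom K2}$. A class that wins all its duels is the *winner* $\mathbf w(\sigma)$, and $\mathcal W$ denotes the set of tournaments that have a winner. On a pairwise separable problem, the true class is almost surely the winner. Thus, LP with one-vs-one voting makes no errors.

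### 2.2 Hypothesis Spaces

A *classifier with $N$ scores* consists of affine functions $f_1,\dots,f_N$, each carrying an output. It returns the output of the largest score, with ties broken by the smallest index. We consider three spaces.

- $\mathrm S_N$ contains all classifiers with $N$ scores and outputs in $\mathcal Y$.
- $\mathrm{LP}_a$ has $2^a$ scores for every class. The space $\mathrm{LP}_0$ is the truly linear LP, as learned by softmax regression. The space $\mathrm{LP}_a$ is the same model on $m+a$ labels, where the $a$ auxiliary labels may be designed freely and are dropped from the prediction.
- $\mathrm{BR}_N$ predicts each label by its own classifier with $N$ scores and outputs $\pm1$. Linear BR is $\mathrm{BR}_2$.

Nearest-neighbor rules with $N$ prototypes are classifiers with $N$ scores. Oblique decision trees with $N$ leaves are limits of such classifiers, by the construction in the proof of Proposition 1. Our lower bounds hence apply to these models, too.

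### 2.3 Loss Functions and Regret

The Hamming loss and the subset 0/1 loss are
$$L_H(\mathbf y,\mathbf v)=\frac1m\sum_{i=1}^m[\![y_i\ne v_i]\!],\qquad L_s(\mathbf y,\mathbf v)=[\![\mathbf y\neq\mathbf v]\!].$$
Since one-vs-one has risk zero, the regret of a classifier equals its risk. For $z\in\{H,s\}$, the *worst-case regret* of a space $\mathcal H$ is
$$r_z(\mathcal H)=\sup\ \inf_{\mathbf h\in\mathcal H}\ \mathbb E\,L_z(\mathbf Y,\mathbf h(\mathbf X)),$$
with the supremum over all $d$ and all pairwise separable distributions.

The results involve the piecewise linear interpolation of the binary logarithm,
$$\lambda(N)=k+\frac{N-2^k}{2^k},\qquad k=\lfloor\log_2N\rfloor .$$
It satisfies $\lambda(N)\le\log_2N$, with equality at powers of two.

## 3 Analysis of Linear Scores versus One-vs-One

We first reduce risk minimization to a problem about decision trees. We then derive lower bounds from a single distribution of tournaments, and finally determine the regret.

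### 3.1 Risk Minimization

A decision tree on $\{-1,+1\}^d$ queries one coordinate at each inner node. We always assume that no coordinate is queried twice on a path, since repetitions can be pruned. The following lemma shows that features of widely varying magnitude force linear scores to behave like such a tree.

**Lemma 1.** *For all $d$, $N$ and $\varepsilon>0$, there is a finitely supported random vector $\mathbf Z\in(0,\infty)^d$ with the following property. For any affine $f_1,\dots,f_N$, with probability at least $1-\varepsilon$, the map*
$$\sigma\mapsto\arg\max_j f_j(Z_1\sigma_1,\dots,Z_d\sigma_d)$$
*is computed by a decision tree on $\{-1,+1\}^d$ in which every index labels at most one leaf.*

*Proof.* Let $M=Nd+1$ and $Z_e=M^{U_e}$, where $U_1,\dots,U_d$ are independent and uniform on $\{1,\dots,J\}$. With $Z_0=\sigma_0=1$, the scores take the form $\sum_{e=0}^d c_{je}Z_e\sigma_e$.

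Take $e\ne e'$ and non-zero differences $\alpha=|c_{ie}-c_{je}|$ and $\alpha'=|c_{i'e'}-c_{j'e'}|$. The ratio $\alpha Z_e/(\alpha'Z_{e'})$ lies in $(1/M,M)$ with probability at most $2/J$. There are at most $(d+1)^2N^4$ such ratios. For $J\ge2(d+1)^2N^4/\varepsilon$, all of them therefore avoid this interval with probability at least $1-\varepsilon$. Fix such a $\mathbf Z$.

We construct the tree for the maximum over any non-empty index set $A$, by induction on $|A|$. Put
$$s_e=Z_e\Big(\max_{j\in A}c_{je}-\min_{j\in A}c_{je}\Big).$$
If all $s_e$ vanish, the scores coincide and one leaf suffices. Otherwise, let $s_e$ be the largest. Every other $s_{e'}$ is then at most $s_e/M$, so $\sum_{e'\ne e}s_{e'}<s_e/N$.

Sort the numbers $c_{je}Z_e$, $j\in A$. Two consecutive ones differ by at least $s_e/N$, and this gap splits $A$ into an upper part $A_+$ and a lower part $A_-$. The other coordinates cannot bridge the gap. Hence, the maximum lies in $A_+$ if $\sigma_e=1$ and in $A_-$ otherwise. If $e=0$, we continue with $A_+$. If $e\neq0$, we query $\sigma_e$ and continue with the two disjoint parts. □

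For each space $\mathcal H$ of Section 2.2, let $\mathcal T(\mathcal H)$ be the corresponding finite family of decision trees on duels, with leaves in place of scores. Thus, we allow at most $N$ leaves for $\mathrm S_N$, at most $2^a$ leaves per class for $\mathrm{LP}_a$, and $m$ trees with at most $N$ leaves each for $\mathrm{BR}_N$.

**Proposition 1.** *For each of these spaces and both losses,*
$$r_z(\mathcal H)=\max_\nu\min_{T\in\mathcal T(\mathcal H)}\mathbb E_{\sigma\sim\nu}L_z(\mathbf w(\sigma),T(\sigma))
=\min_\tau\max_{\sigma\in\mathcal W}\mathbb E_{T\sim\tau}L_z(\mathbf w(\sigma),T(\sigma)),$$
*where $\nu$ and $\tau$ range over the distributions on $\mathcal W$ and $\mathcal T(\mathcal H)$, respectively.*

*Proof.* The second equality is the minimax theorem for finite games. We prove the first one.

Given $\nu$, draw $\sigma\sim\nu$ and an independent $\mathbf Z$ from Lemma 1 with $d=\binom K2$. Set $X_e=Z_e\sigma_e$ and $\mathbf Y=\mathbf w(\sigma)$. This problem is pairwise separable by the coordinate functions. With probability at least $1-m\varepsilon$ over $\mathbf Z$, a given $\mathbf h\in\mathcal H$ acts on $\sigma$ as a member of $\mathcal T(\mathcal H)$. Letting $\varepsilon\to0$ yields "$\ge$".

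Conversely, a pairwise separable problem induces a distribution $\nu$ on $\mathcal W$. It suffices to approximate the risk of any tree by scores. For a node with a duel between $\mathbf u$ and a later class $\mathbf v$, put $G=g_{\mathbf{uv}}+\eta$. Give every leaf the score
$$\sum_t\eta^{2t}\,b_t\,G_t(\mathbf x),$$
where $G_t$ belongs to its ancestor at depth $t$, and $b_t=\pm1$ is the branch taken there. Unused scores are set to $-1/\eta$.

For fixed $\mathbf x$ and small $\eta>0$, each $G(\mathbf x)$ has the sign of its duel and absolute value at least $\eta$. The leaf reached by $\mathbf x$ then exceeds any leaf branching off at depth $t$ by at least $2\eta^{2t+1}-O(\eta^{2t+2})>0$. The predictions thus converge pointwise to those of the tree, and the risks converge by bounded convergence. □

### 3.2 Bound Analysis

Let $\nu_0$ be the distribution under which the winner is uniform and all duels not involving it are decided by independent fair coins.

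Let $\delta_1\le\dots\le\delta_K$ be the values of $L_H(\mathbf y,\mathbf v)$, $\mathbf y\in\mathcal Y$, for any fixed $\mathbf v$. Define
$$\varphi(t)=\frac1K\sum_{j\le K-t}\delta_j\qquad(t=0,1,2,\dots)$$
and interpolate linearly. The function $\varphi$ is convex, non-increasing and $(1/K)$-Lipschitz, with $\varphi(0)=1/2$.

**Proposition 2.** *Under $\nu_0$, a tree with at most $N$ leaves has*

1. *subset 0/1 risk at least $1-(1+\lambda(N))/K$,*
2. *Hamming risk at least $\varphi(\lambda(N))$,*
3. *error probability at least $1/2-\lambda(N)/K$ on any single label.*

*Proof.* Let $D_\ell$ be the depth of leaf $\ell$, so that $\sum_\ell2^{-D_\ell}=1$. There are at most $N-1$ inner nodes, and at most $2^t$ of them have depth $t$. Therefore,
$$\sum_\ell2^{-D_\ell}D_\ell=\sum_{v\text{ inner}}2^{-\operatorname{depth}(v)}\le\lambda(N).\tag{1}$$

Every duel has one loser, so at least $K-D_\ell$ classes are unbeaten on the path to $\ell$. Given that a particular one of them is the winner, the leaf is reached with probability at least $2^{-D_\ell}$.

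At least $K-D_\ell-1$ unbeaten classes differ from the output of $\ell$. Their Hamming losses sum to at least $K\varphi(D_\ell)$. At least $K/2-D_\ell$ of them disagree with the output on a given label. Multiply these three quantities by $2^{-D_\ell}/K$, sum over the leaves, and apply (1), using Jensen's inequality for $\varphi$. □

### 3.3 Regret Analysis

We begin with the subset 0/1 loss, for which the above bound is attained. The proof uses elimination tournaments, a familiar way of combining pairwise classifiers [10]. Splitting on randomly chosen pairs of classes has been proposed as a heuristic in [11].

**Proposition 3.** *For $1\le N\le2^{K-1}$,*
$$r_s(\mathrm S_N)=1-\frac{1+\lambda(N)}{2^m}.$$
*Moreover, nothing is lost by sharing the scores equally among the classes. For $0\le a\le2^m-m-1$,*
$$r_s(\mathrm{LP}_a)=1-\frac{m+a+1}{2^m}.$$

*Proof.* The lower bounds follow from Propositions 1 and 2.

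A *knockout tree* of depth $D$ on a set of players is a complete binary tree of duels such that, on every path, exactly $D+1$ players take part and $D$ of them lose. The leaf outputs the remaining one, the *champion*. For $D=0$, the tree is a leaf with one participant. With $K$ players, such trees exist for all $D\le K-1$, because every leaf can be extended by a duel between its champion and a player new to the path.

Fix $\sigma\in\mathcal W$ and identify the players with the classes by a uniformly random bijection. The next player to enter is determined by the classes of the earlier participants, so its class is uniform among those not used yet. The participants hence form a uniformly random set of $D+1$ classes. If $\mathbf w(\sigma)$ is among them, it becomes the champion. The tree is therefore correct with probability $(D+1)/K$.

For $N=2^k+j$ with $0\le j<2^k$, take a knockout tree of depth $k$ and extend $j$ of its leaves, chosen uniformly and independently of the bijection. The leaf reached is extended with probability $j/2^k$. The success probability is $(k+1+j/2^k)/K$, and Proposition 1 gives the first formula.

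For the second formula, it suffices to show the following: whenever $m\le D\le2^m-1$, there is a knockout tree of depth $D$ on $2^m$ players in which each player labels $2^{D-m}$ leaves. This is trivial for $m=0$. For $m\ge1$, split the players into two halves, match the halves in pairs, and use induction.

- If $D\le2^{m-1}$, use a tree of depth $D-1$ on the first half, and let the champion meet its partner.
- Otherwise, $D\ge2^{m-1}+1\ge2m-1$. We can thus write $D=D'+D''+1$ with $D',D''\in[m-1,\,2^{m-1}-1]$. Run trees of these depths on the two halves, one after the other, and let their champions meet.

In both cases, every player labels $2^{D-m}$ leaves. □

The next result shows that the bounds for the Hamming loss are almost attained as well. We write $x_+=\max\{x,0\}$.

**Proposition 4.** *For all $N\ge1$,*
$$0\le r_H(\mathrm S_N)-\varphi(\lambda(N))\le\frac m{2^m},\qquad
0\le r_H(\mathrm{BR}_N)-\Big(\frac12-\frac{\lambda(N)}{2^m}\Big)_+\le\frac m{2^m}.$$

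*Proof.* The lower bounds again follow from Propositions 1 and 2.

For a set $B$ of $t\ge1$ classes and a default output, consider the following tree. Run a knockout among all of $B$, and then let the champion meet the classes outside $B$ one by one. Return the default at its first defeat, and the champion if it is never defeated. This tree returns the winner if the winner is in $B$, and the default otherwise. Its number of leaves is
$$2^{t-1}(K-t+1)\le2^{t+m-1}.\tag{2}$$

For $\mathrm S_N$, choose the default $\mathbf v$ uniformly. Fix $t$ classes farthest from $(1,\dots,1)$, and multiply them coordinatewise by $\mathbf v$ to obtain $B$. The expected Hamming loss is then $\varphi(t)$ for every $\sigma\in\mathcal W$.

For a single label in $\mathrm{BR}_N$, choose a random sign as the default. Let $B$ consist of $t\le K/2$ random classes in which the label has the opposite sign. The error probability is $1/2-t/K$.

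By (2), we can take $t=\lfloor\log_2N\rfloor-m+1>\lambda(N)-m$, and both expressions are $(1/K)$-Lipschitz in $t$. If this $t$ exceeds $K$ or $K/2$, respectively, we truncate it and obtain loss zero. If $t\le0$, then $\lambda(N)<m$, and a random constant prediction suffices. □

Because of the additive term, Proposition 4 does not tell when BR becomes perfect, or when it first improves on guessing. We treat these two questions in turn.

**Proposition 5.** *We have $r_H(\mathrm{BR}_N)=0$ if and only if $N\ge(2^{m-1}+1)\,2^{2^{m-1}-1}$.*

*Proof.* By Proposition 1, the regret vanishes exactly if each label of the winner can be computed on all of $\mathcal W$ with $N$ leaves. Sufficiency follows from (2), with $B$ the $K/2$ classes in which the label is positive.

For necessity, put $F(i,0)=F(0,j)=1$ and
$$F(i,j)=\min\{(j+1)2^{i-1},\,(i+1)2^{j-1}\}\qquad(i,j\ge1).$$
We have $F(i,j)\le2F(i-1,j)$ for $i\ge2$, and symmetrically in $j$. We also have $F(i,j)\le F(i-1,j)+F(i,j-1)$ for $i,j\ge1$. For $i,j\geq 2$, this follows from the previous two inequalities, and otherwise from $F(1,j)=F(j,1)=j+1$.

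Consider a node of a correct tree at which $i$ positive and $j$ negative classes are unbeaten. We show by induction from the leaves that its subtree has at least $F(i,j)$ leaves. Assume $i,j\ge1$. Every unbeaten class is the winner of some tournament reaching the node, so the node is not a leaf.

If its duel involves a class already beaten, one child has the same counts, and we are done. Otherwise, both children have counts $(i-1,j)$ with $i\geq 2$, or both have $(i,j-1)$ with $j\geq 2$, or one has $(i-1,j)$ and the other $(i,j-1)$. The three inequalities cover these cases. At the root, we obtain $F(K/2,K/2)$, which is the claimed number. □

The second question is handled by the polynomial method, in the manner of [12], together with a peak polynomial of the kind used in [13]. We need Markov's inequality: a real polynomial $q$ of degree at most $n$ with $|q|\le1$ on $[0,1]$ satisfies $|q'(0)|\le2n^2$.

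**Proposition 6.** *If $N<1+\sqrt{2^m/(32m)}$, then $r_H(\mathrm{BR}_N)=1/2$. If $N\ge1+\sqrt{8\cdot2^m}$, then $r_H(\mathrm{BR}_N)<1/2$.*

*Proof.* Constant predictions show that the regret never exceeds $1/2$. Suppose it is smaller. Take an optimal $\tau$ in Proposition 1, and let $\mathbf P(\sigma)\in\mathbb R^m$ be the expected output. Its coordinates are polynomials of degree at most $N-1$ in the duels, and
$$\langle\mathbf w(\sigma),\mathbf P(\sigma)\rangle>0\qquad\text{for all }\sigma\in\mathcal W.\tag{3}$$
Rescale $\mathbf P$ so that its largest Euclidean norm on $\mathcal W$ is $1$. Let this be attained at $\sigma^*$, and put $\mathbf v=\mathbf P(\sigma^*)$.

For $B\subseteq\mathcal Y$, modify $\sigma^*$ by letting the members of $B$ beat all other classes and deciding the duels within $B$ by the fixed order. The resulting tournament $\sigma^B$ lies in $\mathcal W$, and each of its duels depends on the membership of only two classes.

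Include every class in $B$ independently with probability $t$. Then $q(t)=\mathbb E\langle\mathbf v,\mathbf P(\sigma^B)\rangle$ is a polynomial of degree at most $2(N-1)$ with $|q|\le1$ on $[0,1]$. Markov's inequality gives
$$8(N-1)^2\ge-q'(0)=\sum_{\mathbf y}\big(1-\langle\mathbf v,\mathbf P(\sigma^{\{\mathbf y\}})\rangle\big)\ge\frac12\sum_{\mathbf y}\|\mathbf P(\sigma^{\{\mathbf y\}})-\mathbf v\|^2 .$$
The winner of $\sigma^{\{\mathbf y\}}$ is $\mathbf y$. If $\langle\mathbf y,\mathbf v\rangle<0$, then (3) and the Cauchy–Schwarz inequality imply $\|\mathbf P(\sigma^{\{\mathbf y\}})-\mathbf v\|^2\ge\langle\mathbf y,\mathbf v\rangle^2/m$. The sum of $\langle\mathbf y,\mathbf v\rangle^2$ over all classes is $K$, and by symmetry these $\mathbf y$ contribute half of it. Hence $8(N-1)^2\ge K/(4m)$, which proves the first claim.

For the second claim, let $n=\lceil\sqrt{2K}\,\rceil$, let $C_n$ be the Chebyshev polynomial of degree $n$, and put
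$$Q(x)=\left(\frac{1-C_n(1-2x/K)}{2n^2x/K}\right)^2 .$$
This is a polynomial of degree $2(n-1)<\sqrt{8K}$. It satisfies $Q(0)=1$ and $0\le Q(x)\le1/(4x^2)$ on $(0,K]$.

Let $x_{\mathbf y}(\sigma)$ be the number of defeats of $\mathbf y$, an affine function of the duels. Define $\mathbf P(\sigma)=\sum_{\mathbf y}Q(x_{\mathbf y}(\sigma))\,\mathbf y$. Among any $j$ classes other than the winner, one loses at least $(j-1)/2$ duels within the group, and it also loses to the winner. The $j$-th smallest number of defeats among the non-winners is thus at least $(j+1)/2$. Consequently,
$$\langle\mathbf w(\sigma),\mathbf P(\sigma)\rangle\ge m\Big(1-\sum_{j\ge1}\frac1{(j+1)^2}\Big)>0 .$$

For every $\nu$, some label $i$ therefore has $\mathbb E_\nu[w_iP_i]>0$. The polynomial $P_i$ is a linear combination of indicators of events that prescribe at most $2(n-1)\le N-1$ duels. On one such event, label $i$ is unbalanced. This event is a leaf of a tree with at most $N$ leaves, and predicting the majority in each leaf gives an error below $1/2$. Constants achieve at most $1/2$ on the other labels. Since the maximum over $\nu$ in Proposition 1 is attained, the claim follows. □

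### 3.4 Summary and Implications

The results of this section give the following picture.

- On problems that one-vs-one solves perfectly, the truly linear LP can guarantee a subset accuracy of $(m+1)/2^m$ and no more.
- Doubling the number of scores buys exactly one more class. Replacing the $\binom K2$ pairwise classifiers completely takes $2^{K-1}$ scores.
- For $\log_2N\sim\theta K$ with $0\le\theta\le1$ and $m\to\infty$, the regret of $\mathrm S_N$ tends to $1-\theta$ for the subset 0/1 loss. Since the $\delta_j$ concentrate at $1/2$, it tends to $(1-\theta)/2$ for the Hamming loss. The Hamming regret of $\mathrm{BR}_N$ tends to $(1/2-\theta)_+$.

Table 1 evaluates the exact formulas. Six and fourteen are the numbers of labels of the *scene* and *yeast* data used in [2].

**Table 1.** Worst-case cost of replacing one-vs-one

| $m$ | $r_s(\mathrm{LP}_0)$ | auxiliary labels for zero regret | BR scores per label for zero regret |
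|---|---|---|---|
| 2 | 1/4 | 1 | 6 |
| 3 | 1/2 | 4 | 40 |
| 6 | 57/64 | 57 | $33\cdot2^{31}$ |
| 14 | 16369/16384 | 16369 | $8193\cdot2^{8191}$ |

There are two consequences for experimental comparisons.

- In all these problems, the labels are functions of the instance and hence conditionally independent. Two implementations of LP with a linear base learner can thus differ by almost the whole range of the subset 0/1 loss, without any conditional label dependence.
- No moderate number of prototypes, tree leaves or synthetic labels is guaranteed to level the comparison. Models that can represent overlapping intersections of halfspaces, such as ensembles of oblique rules, escape the bounds, because they can imitate one-vs-one directly.

## 4 Artificial Problems

The distributions used so far have $\binom K2$ features. This section shows that large regret also occurs when the number of features is linear in the number of labels. Both problems are evaluated analytically.

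### 4.1 Exclusive Disjunctions

In the two-label example of [2], BR with a linear support vector machine has a measured Hamming loss of $0.2399$. With a suitable distribution of the instances, this labeling is in fact a worst case.

**Proposition 7.** *We have $r_H(\mathrm{BR}_2)=1/4$ for $m=2$, and $r_H(\mathrm{BR}_2)=1/2$ for $m\ge3$. Both values are approached with $d=m$.*

*Proof.* For $m=2$, one of the two pairs $\{\mathbf u,-\mathbf u\}$ has probability at least $1/2$. Predict the class that wins the duel of this pair, which is a linear BR rule. Its loss is $0$ on the pair and $1/2$ on the other two classes, so its risk is at most $1/4$. For $m\ge3$, constants give the upper bound.

For the lower bounds, let $\sigma$ be uniform on $\{-1,+1\}^m$, and let $X_e=Z_e\sigma_e$ with an independent $\mathbf Z$ from Lemma 1. Take $\mathbf Y=(\sigma_1,\sigma_1\sigma_2)$ for $m=2$, and
$$\mathbf Y=(\sigma_1\sigma_2,\ \sigma_2\sigma_3,\ \dots,\ \sigma_{m-1}\sigma_m,\ \sigma_1\sigma_2\sigma_3)$$
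for $m\ge3$. These maps are bijections, so the classes lie in distinct orthants and are pairwise separable. A tree with two leaves reads a single sign, and therefore errs with probability $1/2$ on every product of two or more signs. Letting $\varepsilon\to0$ in Lemma 1 completes the proof. □

### 4.2 Independent Blocks of Labels

The second problem consists of many small independent tournaments. Its analysis is a direct product argument for decision trees, in the spirit of [14].

**Proposition 8.** *For every $\varepsilon\in(0,1)$, there are constants $m_0$ and $C$ with the following property. For all $m\ge m_0$ and all $N$, there is a pairwise separable problem with $d\le Cm$ on which every $\mathbf h\in\mathrm S_N$ satisfies*
$$\Pr(\mathbf h(\mathbf X)=\mathbf Y)\le N^\varepsilon\,2^{-(1-\varepsilon)m}.$$

*Proof.* Let $q=1/(1-\varepsilon)$ and
$$c=\sum_{j\ge1}\Big(\frac{1+\log_2j}{j}\Big)^q<\infty .$$
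Choose $m_0$ with $c^2<2^{\varepsilon m_0}$. Split the labels into $n\le2m/m_0$ blocks of size at most $m_0$. For each block, draw an independent tournament from $\nu_0$ on the label combinations of that block, and let its winner supply the labels. Turn all duels into features by Lemma 1. Then $d\le n4^{m_0}$. Two distinct label vectors differ in some block and are separated by the corresponding duel.

For a partial assignment $\rho$ of the duels of one block, let $\mu(\rho)=\max_{\mathbf y}\Pr(\rho\mid\mathbf w=\mathbf y)$. Let $V(\rho)$ be the maximum of $\sum_\ell\mu(\ell)^q$ over all trees that continue from $\rho$ within this block, where a leaf is identified with its partial assignment.

We first show $V(\emptyset)\le c$. Select any $j$ leaves of a tree. Delete all branches without a selected leaf, and contract the nodes left with one child. The result is a tree with $j$ leaves whose events have only grown. By Proposition 2(1), the $\mu$-values of the selected leaves sum to at most $1+\log_2j$. The $j$-th largest value is thus at most $(1+\log_2j)/j$, as required.

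By definition, $V(\rho)\ge\mu(\rho)^q$. Moreover, $V(\rho)\ge V(\rho^+)+V(\rho^-)$ for the two outcomes of any further duel. Now take a tree with at most $N$ leaves on the duels of all blocks, and attach to each node the product of $V$ over the blocks. This product is at least the sum of the products at the two children. Writing $\mu_\ell$ for the product of the $\mu$-values at leaf $\ell$, we obtain $\sum_\ell\mu_\ell^q\le c^n$.

By Hölder's inequality, the accuracy of the tree is at most
$$2^{-m}\sum_\ell\mu_\ell\le2^{-m}N^\varepsilon c^{n/q}<N^\varepsilon2^{-(1-\varepsilon)m}.$$
The last inequality is strict and does not depend on the tree. It therefore absorbs the exceptional probability in Lemma 1, which can be made arbitrarily small. □

In particular, $O_\varepsilon(m)$ features suffice to keep the subset accuracy of the truly linear LP at or below $2^{-(1-2\varepsilon)m}$.

## 5 Conclusions

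We have measured the non-linearity that LP gains from a one-vs-one decomposition. For the subset 0/1 loss, the worst-case regret of linear scores is determined exactly for every number of scores and of auxiliary labels. For the Hamming loss, it is determined up to $m/2^m$, together with the exact size at which BR becomes perfect. The size at which BR is sure to beat guessing is determined up to a factor of order $\sqrt m$. We have not closed this factor or the additive gap.

These are worst-case statements about approximation, and they do not predict the differences on any particular benchmark. The lower bounds rely on features whose magnitudes vary enormously, so their margins are very small. How the regret depends on the margin, and how it behaves in a fixed dimension, are natural questions for further work.
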